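# Few Scenarios Suffice for Two-Stage Robust Network Flow Problems with Large Demand Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-and-constraint generation (C&CG) often solves two-stage robust network flow problems with a handful of scenarios, even on large networks. In this paper, we show when few scenarios are enough. We consider continuous inventory decisions with linear costs at $m$ warehouses, minimum cost flow recourse in an arbitrary directed network, and a polyhedral demand set. Suppose that the aggregate constraints of this set admit every demand vector whose total is at most a fraction $\rho$ of the total peak demand. If the arcs are uncapacitated, then $O(\rho^{-1}\varepsilon^{-4}\log m)$ scenarios determine the optimal value within a factor $1+\varepsilon$. For a given target value, a regularized C&CG algorithm needs the same number of calls to the (NP-hard) separation problem. With fixed arc capacities, the results hold when demands are scaled by $1-\varepsilon$. The bound is independent of network size if $1/\rho$, the ratio of holding costs, and the number of warehouses that reach a customer are bounded. For fixed small $\varepsilon$, it is tight up to a constant factor. Polylogarithmic bounds fail for exact optimization, fixed charges, assembly recourse, and first-stage arc capacities.

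*Key words:* robust optimization, two-stage adaptive models, network flows, column-and-constraint generation, iteration complexity

## 1. Introduction

A firm that stocks its warehouses before demand is known must prepare for exponentially many demand patterns. The usual exact method is the column-and-constraint generation (C&CG) algorithm of Zeng and Zhao (2013). It optimizes against a short list of scenarios, solves a *separation problem* to find the worst scenario for the resulting plan, and adds that scenario to the list. Separation is NP-hard even for network flows (Atamtürk and Zhang 2007), and each scenario adds a copy of the network to the master problem. The method is therefore useful only if the list stays short.

In experiments it often does. Simchi-Levi, Wang and Wei (2019) applied C&CG to the two-stage robust minimum cost flow (TRMCF) problem. On their instances without transportation costs, with 50, 100, 200 and 500 nodes, the average numbers of iterations were 8.5, 8.9, 8.4 and 8.3. Their theoretical bound is exponential in the number of nodes. This motivates us to ask whether a number of scenarios that does not grow with the network can be enough, and whether network flow structure is the reason.

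**Literature Review.** Earlier guarantees are of two kinds.

*Bounds that grow with the dimension:* Zeng and Zhao (2013) bound the number of iterations by the number of extreme points of the uncertainty set. Simchi-Levi et al. (2019) add a bound in terms of integer node potentials. With $m$ continuous first-stage variables, a Helly-type argument shows that $m+1$ scenarios determine the optimal value (see Calafiore and Campi 2005). The cutting plane method of Vaidya (1996) and width-independent multiplicative weights methods (Garg and Könemann 2007) have iteration bounds that are nearly linear in $m$.

*Bounds that grow with a width or a Lipschitz constant:* Sampling gives near-optimal strategies of logarithmic support in games with bounded payoffs (Lipton and Young 1994). Related algorithmic bounds appear in Plotkin et al. (1995), Mutapcic and Boyd (2009) and Ben-Tal et al. (2015). These bounds need bounded subgradients or tolerate an additive constraint violation. When all demand must be served, the marginal value of inventory is unbounded, and a plan with a small total shortfall may leave some customers entirely unserved.

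Recent work on approximate C&CG and on scenario reduction includes Goerigk et al. (2025) and Lin et al. (2026). We know of no earlier bound sublinear in $m$ for obtaining a robustly feasible, $(1+\varepsilon)$-optimal plan in our model.

**Main Contribution.** We show that the number of scenarios is governed by the relative size $\rho$ of the uncertainty budget, defined in §2. For $n$ customers with comparable demands and deviations, of whom any $\Gamma$ may peak together, $\rho$ is of order $\Gamma/n$. Our positive results assume continuous first-stage decisions, nonnegative linear costs, and uncertainty in demand only. Fixed arc capacities are allowed, at the price of scaling demands by $1-\varepsilon$.

1. For inventory decisions, $O(\rho^{-1}\varepsilon^{-4}L)$ scenarios suffice (Corollary 1). Here $L$ is at most of order $\log m$, and it is bounded if $1/\rho$, the holding cost ratio, and the number of warehouses reaching a customer are bounded. For a given target value, a regularized C&CG algorithm stops within this many iterations (Theorem 2).
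2. If arc capacities are also chosen in the first stage, the bound is still independent of network size under analogous conditions. It is then polynomial, rather than logarithmic, in the number of decisions upstream of a customer.
3. We prove a matching lower bound for fixed small $\varepsilon$ in the inventory case, and we show that several natural extensions are false (§4).

The key step is Theorem 1. Suppose that a plan performs well when emergency stock can be bought in the second stage at a moderate price. We show that a *single* cheap purchase in the first stage then replaces the emergency stock in all scenarios at once, after a slight scaling of demand.

Several ingredients are known. Penalties are used to reduce width by Ahn and Guha (2018). Setting aside a small group of expensive customers resembles the threshold algorithms of Feige et al. (2007) and Gupta et al. (2014), and the expander trimming of Saranurak and Wang (2019). Our exchange arguments express the substitutes property of flows (Gale and Politof 1981), and our slicing of potentials is a form of translation submodularity (Murota 2003). The entropy argument follows Ben-Tal and Nemirovski (2005) and Warmuth et al. (2006).

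**Notation.** Inequalities between vectors are entry-wise, and $\vee$ denotes the entry-wise maximum. For $\mathbf d\ge\mathbf 0$, we write $|\mathbf d|$ for the sum of its entries, and $\mathbf d_{\mathcal J}$ for the vector that agrees with $\mathbf d$ on $\mathcal J$ and is zero elsewhere. We write $t^+=\max\{t,0\}$ and set $\infty\cdot0=0$. A subset of $\mathbb R^n_+$ is *down-closed* if it contains every nonnegative vector lying below one of its points.

## 2. The Model

Let $(\mathcal N,\mathcal A)$ be a directed network with a source $r$ that has unlimited supply and no entering arcs. The customers $1,\dots,n$ are other nodes, each reachable from $r$. Arc $a$ has unit flow cost $f_a\ge0$.

A set $\mathcal E\subseteq\mathcal A$ of $m$ arcs contains all arcs leaving $r$. In the first stage, capacity $x_a\ge0$ is bought on each $a\in\mathcal E$ at unit cost $c_a\ge0$. The capacity of an arc $(r,i)$ is the inventory at warehouse $i$. Every other arc has a fixed capacity $u_a\in[0,\infty]$. We call the network *uncapacitated* if all $u_a$ are infinite.

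**Assumption 1.** *Either $\mathcal E$ consists of the arcs leaving $r$ (the inventory case), or $c_a>0$ for all $a\in\mathcal E$ (the capacity case).*

Once the demand $\mathbf d$ is observed, the second-stage cost is

$$
\begin{aligned}
\Pi(\mathbf x,\mathbf d)=\min_{\mathbf y\ge\mathbf 0}\quad&\mathbf f^T\mathbf y\\
\text{s.t.}\quad&\textstyle\sum_{a\text{ into }v}y_a-\sum_{a\text{ out of }v}y_a\ge d_v,\quad\forall v\ne r,\\
&y_a\le x_a\ \ (a\in\mathcal E),\qquad y_a\le u_a\ \ (a\notin\mathcal E),
\end{aligned}
$$

where $d_v=0$ if $v$ is not a customer. An infeasible problem has value $\infty$. Since $\mathbf f\ge\mathbf 0$, a feasible problem has an optimal flow that is a sum of paths from $r$ and delivers exactly $\mathbf d$. For a set $\mathcal S$ of demand vectors, define

$$
\mathrm{OPT}(\mathcal S)=\min_{\mathbf x\ge\mathbf 0}\Big\{\mathbf c^T\mathbf x+\max_{\mathbf d\in\mathcal S}\Pi(\mathbf x,\mathbf d)\Big\}.
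$$

The TRMCF problem is to compute $\mathrm{OPT}(\mathcal U)$ for an uncertainty set $\mathcal U$. For finite $\mathcal S\subseteq\mathcal U$, the value $\mathrm{OPT}(\mathcal S)$ is the lower bound given by the ordinary C&CG master problem.

**Assumption 2.** *We have $\mathcal U=\{\mathbf d\in\mathcal K:\mathbf d\le\mathbf h\}$, where $\mathbf h>\mathbf 0$ and $\mathcal K\subseteq\mathbb R^n_+$ is a down-closed polyhedron. The set $\mathcal K$ contains every $\mathbf d\ge\mathbf 0$ with $|\mathbf d|\le V$, where $0<V\le H:=|\mathbf h|$. We set $\rho=V/H$.*

Thus $\mathbf h$ gives the individual peaks, and $\mathcal K$ gives the aggregate constraints, of which there may be any number. Because $\Pi$ is nondecreasing in $\mathbf d$, replacing a demand polytope by its down-closure does not change the problem. Assumption 2 therefore serves mainly to define $\rho$.

For example, consider the budget set of Bertsimas and Sim (2004), with nominal demands $\bar d_j$, deviations $\sigma_j>0$, and budget $\Gamma\le n$. We take $h_j=\bar d_j+\sigma_j$ and $\mathcal K=\{\mathbf d\ge\mathbf 0:\sum_j(d_j-\bar d_j)^+/\sigma_j\le\Gamma\}$. Then $\rho=\Gamma\sigma_{\min}/H$ is valid.

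Say that a customer is *downstream* of an arc if it is reachable from the head of that arc. Let $H_a$ be the total peak demand downstream of $a$. Let $\Delta$ be the largest number of arcs of $\mathcal E$ of which one customer is downstream, so that $\sum_{a\in\mathcal E}H_a\le\Delta H$. Finally, let $\kappa=c_{\max}/c_{\min}$, with $\kappa=\infty$ if $c_{\min}=0$, and put

$$
L=\ln\big(4\min\{m,\ \Delta\kappa/\rho\}\big).
$$

A *potential* is a vector $\mathbf p\in\mathbb R_+^{\mathcal N}$ with $p_r=0$. For an arc $a=(v,v')$, let $q_a(\mathbf p)=(p_{v'}-p_v-f_a)^+$. Linear programming duality gives

$$
\Pi(\mathbf x,\mathbf d)=\sup_{\mathbf p}\ \big\{\mathbf d^T\mathbf p-\Phi_{\mathbf x}(\mathbf p)\big\},\qquad
\Phi_{\mathbf x}(\mathbf p)=\sum_{a\in\mathcal E}x_aq_a(\mathbf p)+\sum_{a\notin\mathcal E}u_aq_a(\mathbf p).\tag{1}
$$

## 3. Computational Algorithms

In §3.1, we show that the prices $q_a$ in (1) can be capped with little loss. In §3.2, we use the caps to bound the number of iterations. Throughout the section we fix a target value $\theta>0$ and an accuracy $\varepsilon\in(0,1)$, and we let $\eta=\varepsilon/4$.

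### 3.1. TRMCF Reformulation with Bounded Prices

We use conformal decomposition (see Ahuja et al. 1993). The difference $\mathbf y^2-\mathbf y^1$ of two circulations is a sum of flows around simple cycles. Each cycle traverses an arc forward only if $y^2_a>y^1_a$, and backward only if $y^2_a<y^1_a$. Adding one of these cycles to $\mathbf y^1$, or subtracting it from $\mathbf y^2$, keeps every arc flow between its two original values.

We first bound the amount of capacity that can be useful. Let $M=H$ in the inventory case and $M=\Delta H$ in the capacity case, and define

$$
\mathcal X_0=\{\mathbf x\ge\mathbf 0:\ x_a\le H_a\ \ \forall a\in\mathcal E,\ \ |\mathbf x|\le M\}.
$$

**Proposition 1.** *For every $\mathbf x\ge\mathbf 0$ there is $\mathbf x'\in\mathcal X_0$ with $\mathbf x'\le\mathbf x$ and $\Pi(\mathbf x',\mathbf d)=\Pi(\mathbf x,\mathbf d)$ for all $\mathbf 0\le\mathbf d\le\mathbf h$.*

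*Proof.* In the capacity case, take $x'_a=\min\{x_a,H_a\}$ and use a path decomposition.

In the inventory case, add a return arc $(j,r)$ of capacity $h_j$ and cost zero for each customer. Among the feasible circulations that maximize the total return flow, let $\mathbf y^1$ have minimum cost. Let $\mathbf x'$ be its restriction to $\mathcal E$. Then $\mathbf x'\in\mathcal X_0$ and $\mathbf x'\le\mathbf x$.

Suppose $\Pi(\mathbf x,\mathbf d)<\infty$. Among the optimal circulations with return flow $\mathbf d$, let $\mathbf y^2$ be closest to $\mathbf y^1$ in $\ell_1$ distance. If $y^2_a>y^1_a$ for some $a\in\mathcal E$, then a cycle of the decomposition leaves $r$ along $a$. It cannot come back along a return arc, since adding it to $\mathbf y^1$ would increase the return flow. So it comes back along another arc of $\mathcal E$, traversed backward, and it changes no return flow. Its cost is nonnegative by the choice of $\mathbf y^1$. Subtracting it from $\mathbf y^2$ gives an optimal circulation closer to $\mathbf y^1$, a contradiction. Hence $\mathbf y^2$ is feasible for $\mathbf x'$. □

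Next, define

$$
\gamma=\begin{cases}2\theta/(\eta V)&\text{in the inventory case,}\\ 2\theta/(\eta V)+\Delta c_{\max}/\eta&\text{in the capacity case,}\end{cases}
$$

$$
\tau=\gamma/\eta,\qquad s=\gamma+\tau,\qquad w_a=s+c_a/\eta.
$$

We relax the second stage by allowing *emergency capacity* on each $a\in\mathcal E$ at unit price $w_a$. This amounts to adding a parallel uncapacitated arc of cost $f_a+w_a$. The relaxed cost is

$$
\begin{aligned}
Q(\mathbf x,\mathbf d)&=\min_{\mathbf z'\ge\mathbf 0}\big\{\mathbf w^T\mathbf z'+\Pi(\mathbf x+\mathbf z',\mathbf d)\big\}\\
&=\sup_{\mathbf p}\big\{\mathbf d^T\mathbf p-\Phi_{\mathbf x}(\mathbf p):\ q_a(\mathbf p)\le w_a\ \ \forall a\in\mathcal E\big\}.
\end{aligned}\tag{2}
$$

Given $\mathbf x$ and a demand vector $\mathbf e^*$ with $Q(\mathbf x,\mathbf e^*)<\infty$, we define the *reserve* $\mathbf z$ for $\mathbf e^*$ as follows.

- In the inventory case, $\mathbf z$ minimizes $\mathbf c^T\mathbf z/\eta+\Pi(\mathbf x+\mathbf z,\mathbf e^*)$ over $\mathbf z\ge\mathbf 0$. This is one minimum cost flow problem.
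- In the capacity case, $z_a$ is the total of $\mathbf e^*$ over the customers downstream of $a$.

The reserve depends only on $\mathbf x$ and $\mathbf e^*$. The next proposition shows that it remains sufficient under any further demand, provided that this demand may be dropped at price $s$. Define

$$
\Psi(\mathbf p)=\Phi_{\mathbf x}(\mathbf p)+\sum_{a\in\mathcal E}z_a\,(q_a(\mathbf p)-w_a)^+,
$$

and note that $\Psi\le\Phi_{\mathbf x+\mathbf z}$.

**Proposition 2.** *Let $\mathbf e\ge\mathbf 0$ be a demand vector, and let $\mathbf p$ be a potential with $p_j\le s$ whenever $e_j>0$. Then*

$$
(\mathbf e^*+\mathbf e)^T\mathbf p-\Psi(\mathbf p)\le Q(\mathbf x,\mathbf e^*+\mathbf e).\tag{3}
$$

*Proof.* Consider the problem

$$
\min\big\{s|\mathbf l|+\mathbf w^T\mathbf z'+\Pi(\mathbf x+\mathbf z',\mathbf e^*+\mathbf e-\mathbf l):\ \mathbf 0\le\mathbf l\le\mathbf e,\ \mathbf z'\ge\mathbf 0\big\}.\tag{4}
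$$

Its value is finite and at most $Q(\mathbf x,\mathbf e^*+\mathbf e)$. We claim that it has an optimal solution with $\mathbf z'\le\mathbf z$. Given the claim, (1) shows that its value is at least

$$
(\mathbf e^*+\mathbf e)^T\mathbf p+\sum_jl_j(s-p_j)-\Phi_{\mathbf x}(\mathbf p)-\sum_{a\in\mathcal E}z'_a(q_a(\mathbf p)-w_a),
$$

which is at least the left-hand side of (3). It remains to prove the claim.

*Capacity case.* Take an optimal solution whose flow is a sum of paths delivering exactly $\mathbf e^*+\mathbf e-\mathbf l$. Suppose $z'_a>0$. If a path through $a$ ended at a customer with $l_j<e_j$, we could reduce its flow and $z'_a$, and increase $l_j$. This would save at least $w_a-s>0$ per unit. Hence every path through $a$ ends at a customer $j$ who receives only $e^*_j$. The flow on $a$, and therefore $z'_a$, is at most $z_a$.

*Inventory case.* Add the emergency arcs to the network. For each customer, add a return arc with flow fixed at $e^*_j$, and an *optional* return arc with capacity $e_j$. We compare two cost vectors, both equal to $\mathbf f$ on the original arcs and zero on the fixed return arcs.

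| | Emergency arc $a$ | Optional arc |
|---|---|---|
| Cost 1 | $f_a+w_a-s$ | $0$ |
| Cost 2 | $f_a+w_a$ | $-s$ |

Cost 1 is nonnegative, so the optional arcs are of no benefit under it. Since $w_a-s=c_a/\eta$, the definition of $\mathbf z$ gives a circulation $\mathbf y^1$ that is optimal for cost 1 and has emergency flow at most $\mathbf z$. Minimizing cost 2 is problem (4), up to a constant. Let $\mathbf y^2$ be an optimal circulation for cost 2 that is closest to $\mathbf y^1$.

Suppose $\mathbf y^2$ exceeds $\mathbf y^1$ on an emergency arc. Then a cycle of the decomposition leaves $r$ along this arc. It comes back along an emergency arc traversed backward, an original arc traversed backward, or an optional arc traversed forward. In these three cases, its cost 2 exceeds its cost 1 by $0$, $s$ and $0$ per unit, respectively. Its cost 1 is nonnegative by the optimality of $\mathbf y^1$, and so its cost 2 is nonnegative too. Subtracting it from $\mathbf y^2$ contradicts the choice of $\mathbf y^2$. □

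We now show that one well-chosen reserve works for the whole uncertainty set. Write $\mathcal U_\eta=(1-\eta)\mathcal U$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathbf x\ge\mathbf 0$ and $\delta\le(1+\eta)\theta$ satisfy $Q(\mathbf x,\mathbf d)\le\delta$ for all $\mathbf d\in\mathcal U_\eta$. Let*

$$
\mathbf e^*\in\arg\max_{\mathbf e\in\mathcal U_\eta}\ \big\{Q(\mathbf x,\mathbf e)-\gamma|\mathbf e|\big\},\tag{5}
$$

*and let $\mathbf z$ be the reserve for $\mathbf e^*$. Then $\mathbf c^T\mathbf z\le\eta\delta$, and*

$$
\Pi\big(\mathbf x+\mathbf z,\ (1-\eta)^3\mathbf d\big)\le\delta,\qquad\forall\mathbf d\in\mathcal U.
$$

*Proof of Theorem 1.* We abbreviate $Q(\mathbf x,\cdot)$ to $Q(\cdot)$.

*Step 1: the reserve is cheap.* Since $Q(\mathbf 0)=0$, the maximum in (5) is nonnegative. Using $\eta\le1/4$, we obtain

$$
|\mathbf e^*|\le\delta/\gamma\le\eta(1-\eta)V.\tag{6}
$$

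In the inventory case, $\mathbf c/\eta\le\mathbf w$ gives $\mathbf c^T\mathbf z/\eta\le Q(\mathbf e^*)\le\delta$. In the capacity case, $\mathbf c^T\mathbf z\le\Delta c_{\max}|\mathbf e^*|\le\eta\delta$.

*Step 2: every scenario has room for $\mathbf e^*$.* Fix $\mathbf d\in\mathcal U_\eta$, and let $\mathbf d'=(1-\eta)\mathbf d\vee\mathbf e^*$. By (6) and Assumption 2, $\mathbf e^*/\eta\in(1-\eta)\mathcal K$. This set is convex and down-closed, and $\mathbf d'\le(1-\eta)\mathbf d+\eta(\mathbf e^*/\eta)$, so it contains $\mathbf d'$. Also $\mathbf d'\le(1-\eta)\mathbf h$. Therefore $\mathbf d'\in\mathcal U_\eta$.

Put $\mathbf e=\mathbf d'-\mathbf e^*\ge\mathbf 0$. For every set $\mathcal J$ of customers we have $\mathbf e^*+\mathbf e_{\mathcal J}\in\mathcal U_\eta$, so (5) yields

$$
Q(\mathbf e^*+\mathbf e_{\mathcal J})-Q(\mathbf e^*)\le\gamma|\mathbf e_{\mathcal J}|.\tag{7}
$$

Let $\mathbf p^*$ attain the supremum in (2) for $\mathbf e^*$. Then $Q(\mathbf e^*+\mathbf e_{\{j\}})\ge Q(\mathbf e^*)+e_jp_j^*$. By (7),

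$$
p^*_j\le\gamma\quad\text{whenever }e_j>0.\tag{8}
$$

Define $g(\mathbf p)=\Psi(\mathbf p)-(\mathbf e^*)^T\mathbf p+Q(\mathbf e^*)$. Since $q_a(\mathbf p^*)\le w_a$ on $\mathcal E$, we have $g(\mathbf p^*)=0$.

*Step 3: slicing a potential.* Let $\mathbf p$ be any potential with $\Psi(\mathbf p)<\infty$. Define, entry-wise,

$$
\boldsymbol\pi^0=\min\{\mathbf p-\mathbf p^*,\ \tau\},\qquad
\boldsymbol\pi^t=\min\{(\mathbf p-\mathbf p^*-t\tau)^+,\ \tau\}\quad(t=1,2,\dots).
$$

Finitely many of these slices are nonzero, and they sum to $\mathbf p-\mathbf p^*$. Each $\mathbf p^*+\boldsymbol\pi^t$ is a potential. We claim that

$$
\sum_{t\ge0}g(\mathbf p^*+\boldsymbol\pi^t)\le g(\mathbf p).\tag{9}
$$

Apart from an affine term, $g$ is a sum over the arcs of convex functions of the potential difference along the arc. Fix an arc, and let $\psi$ be its function. Let $b^*$, $b_t$ and $b=\sum_tb_t$ be the differences of $\mathbf p^*$, $\boldsymbol\pi^t$ and $\mathbf p-\mathbf p^*$ along it. Each $\pi^t_v$ is a nondecreasing function of $p_v-p^*_v$, so no two of the $b_t$ have opposite signs. If $b=0$, they all vanish. Otherwise, convexity gives

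$$
\psi(b^*+b_t)-\psi(b^*)\le\frac{b_t}{b}\big(\psi(b^*+b)-\psi(b^*)\big).
$$

Summing over $t$ and over the arcs, and using $g(\mathbf p^*)=0$, proves (9).

*Step 4: bounding each slice.* By (8), $p^*_j+\pi^t_j\le\gamma+\tau=s$ whenever $e_j>0$. Hence Proposition 2 applies to every $\mathbf p^*+\boldsymbol\pi^t$. For $t=0$ it gives

$$
\mathbf e^T(\mathbf p^*+\boldsymbol\pi^0)-g(\mathbf p^*+\boldsymbol\pi^0)+Q(\mathbf e^*)\le Q(\mathbf d')\le\delta.\tag{10}
$$

For $t\ge1$, let $\mathcal J_t$ be the set of customers with $\pi^t_j>0$. Apply Proposition 2 with $\mathbf e_{\mathcal J_t}$, and then use $\mathbf p^*\ge\mathbf 0$ and (7). This gives

$$
\mathbf e^T\boldsymbol\pi^t-g(\mathbf p^*+\boldsymbol\pi^t)\le Q(\mathbf e^*+\mathbf e_{\mathcal J_t})-Q(\mathbf e^*)\le\gamma|\mathbf e_{\mathcal J_t}|.\tag{11}
$$

Customer $j$ belongs to at most $p_j/\tau$ of the sets $\mathcal J_t$ with $t\ge1$. Adding (10) and all the inequalities (11), and using (9), we obtain

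$$
(\mathbf d')^T\mathbf p-\Psi(\mathbf p)=\mathbf e^T\mathbf p-g(\mathbf p)+Q(\mathbf e^*)\le\delta+\frac\gamma\tau\,\mathbf e^T\mathbf p\le\delta+\eta\,(\mathbf d')^T\mathbf p.
$$

Since $\Psi\le\Phi_{\mathbf x+\mathbf z}$, Equation (1) now gives $\Pi(\mathbf x+\mathbf z,(1-\eta)\mathbf d')\le\delta$. Finally, $\mathbf d'\ge(1-\eta)\mathbf d$, and $\mathbf d$ was an arbitrary point of $(1-\eta)\mathcal U$. □

### 3.2. Column-and-Constraint Generation Algorithm

Our algorithm differs from ordinary C&CG in three ways. Its master problem chooses, among the plans that meet the target, the one of smallest relative entropy. Its separation problem uses the capped prices. At termination, it adds the reserve of Theorem 1.

For $a\in\mathcal E$, define

$$
\alpha_a=c_a+\frac\theta M,\qquad x^0_a=\frac{\theta}{2\alpha_a}\Big(\frac1m+\frac{H_a}{\Delta H}\Big),
$$

and let

$$
R(\mathbf x)=\sum_{a\in\mathcal E}\alpha_a\Big(x_a\ln\frac{x_a}{x^0_a}-x_a+x^0_a\Big)\ \ge0.
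$$

---

**Algorithm 1** Regularized C&CG for the TRMCF problem with target $\theta$.

Initialize with $\mathcal S\leftarrow\{\rho\mathbf h\}$, which is a subset of $\mathcal U$.

1. Solve the master problem
$$
\min\big\{R(\mathbf x):\ \mathbf x\in\mathcal X_0,\ \ \mathbf c^T\mathbf x+\Pi(\mathbf x,\mathbf d)\le\theta\ \ \forall\mathbf d\in\mathcal S\big\}.
$$
If it is infeasible, stop and return $\mathcal S$. Otherwise, let $\mathbf x$ be its solution and let $\delta=(1+\eta)\theta-\mathbf c^T\mathbf x$.
2. Find $\mathbf d\in\mathcal U$ maximizing $Q(\mathbf x,(1-\eta)\mathbf d)$. If the maximum exceeds $\delta$, add $\mathbf d$ to $\mathcal S$ and go to Step 1.
3. Solve (5), compute the reserve $\mathbf z$, and return $\hat{\mathbf x}=\mathbf x+\mathbf z$.

---

With one flow vector per scenario, the master problem has linear constraints and a separable convex objective. Step 2 is an ordinary TRMCF separation problem on the network with emergency arcs, and (5) is the same problem with an added linear term. We assume that these subproblems are solved exactly.

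Since $s\le2\gamma/\eta$, the definitions give $w_a\le\Lambda\alpha_a$ for all $a\in\mathcal E$, where

$$
\Lambda=\frac{5}{\rho\eta^2}\ \text{ in the inventory case},\qquad
\Lambda=\frac{5\Delta(\rho^{-1}+\kappa)}{\eta^2}\ \text{ in the capacity case}.
$$

**Proposition 3.** *If $\mathbf x$ and $\mathbf x'$ solve two consecutive master problems, then $R(\mathbf x')-R(\mathbf x)\ge\eta^2\theta/(4\Lambda)$.*

*Proof.* Let $\mathbf d$ be the scenario added between them. By (2), there is a potential $\mathbf p$ such that $\mathbf q=(q_a(\mathbf p))_{a\in\mathcal E}\le\mathbf w$ and

$$
(1-\eta)\mathbf d^T\mathbf p-\mathbf q^T\mathbf x-\varphi>(1+\eta)\theta-\mathbf c^T\mathbf x>0,
$$

where $\varphi=\sum_{a\notin\mathcal E}u_aq_a(\mathbf p)\ge0$. In particular, $\mathbf d^T\mathbf p\ge\mathbf q^T\mathbf x$. By (1), the next solution satisfies

$$
\mathbf d^T\mathbf p-\mathbf q^T\mathbf x'-\varphi\le\theta-\mathbf c^T\mathbf x'.\tag{12}
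$$

Subtracting, we obtain

$$
(\mathbf q-\mathbf c)^T(\mathbf x'-\mathbf x)\ge\eta(\theta+\mathbf q^T\mathbf x).\tag{13}
$$

The point $\mathbf x$ minimizes $R$ over a convex set containing $\mathbf x'$. The slope of $t\ln t$ at zero is $-\infty$, so $x_a=0$ implies $x'_a=0$, and we omit such coordinates. First-order optimality then gives

$$
R(\mathbf x')-R(\mathbf x)\ge\sum_a\alpha_a\Big(x'_a\ln\frac{x'_a}{x_a}-x'_a+x_a\Big).
$$

For any $t_a\le1$, the term in parentheses is at least

$$
t_ax'_a-x_a(\exp(t_a)-1)\ \ge\ t_a(x'_a-x_a)-x_at_a^2.
$$

Choose $t_a=\lambda(q_a-c_a)/\alpha_a$ with $\lambda=\eta/(2\Lambda)$. Since $q_a\le\Lambda\alpha_a$ and $c_a\le\alpha_a$, we have $t_a\le1$ and

$$
\sum_a\alpha_ax_at_a^2\le\lambda^2\sum_ax_a\frac{q_a^2+c_a^2}{\alpha_a}\le\lambda^2\Lambda(\mathbf q^T\mathbf x+\theta).
$$

Together with (13), this shows that the increase is at least $(\lambda\eta-\lambda^2\Lambda)(\theta+\mathbf q^T\mathbf x)\ge\eta^2\theta/(4\Lambda)$. □

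**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 returns either a set $\mathcal S\subseteq\mathcal U$ with $\mathrm{OPT}(\mathcal S)>\theta$, or a plan $\hat{\mathbf x}$ with*

$$
\mathbf c^T\hat{\mathbf x}+\max_{\mathbf d\in\mathcal U}\Pi\big(\hat{\mathbf x},(1-\varepsilon)\mathbf d\big)\le(1+\varepsilon)\theta.
$$

*It stores at most $T$ scenarios and solves at most $T$ separation problems, where*

$$
T=O\Big(\frac{L}{\rho\,\varepsilon^4}\Big)\ \text{in the inventory case},\qquad
T=O\Big(\frac{\Delta(\rho^{-1}+\kappa)L}{\varepsilon^4}\Big)\ \text{in the capacity case}.
$$

*The implied constants are absolute.*

*Proof of Theorem 2.* If the master problem is infeasible, then Proposition 1 shows that it stays infeasible when $\mathcal X_0$ is replaced by the nonnegative orthant. Thus $\mathrm{OPT}(\mathcal S)>\theta$.

If Step 3 is reached, Theorem 1 applies, and $(1-\eta)^3\ge1-\varepsilon$. The total cost is at most $\mathbf c^T\mathbf x+(1+\eta)\delta\le(1+\eta)^2\theta\le(1+\varepsilon)\theta$.

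To count iterations, let $\mathbf x$ be feasible for some master problem. Then $\boldsymbol\alpha^T\mathbf x\le2\theta$, so $x_a/x^0_a\le4m$. The initial scenario has total demand $V$, which forces $\theta\ge c_{\min}V$. Since $x_a\le H_a$, we also have

$$
\frac{x_a}{x^0_a}\le\frac{2\Delta H\alpha_a}{\theta}\le2\Delta\Big(\frac\kappa\rho+1\Big)\le\frac{4\Delta\kappa}{\rho}.
$$

As $\boldsymbol\alpha^T\mathbf x^0\le\theta$, it follows that $R(\mathbf x)\le2\theta L+\theta\le3\theta L$. By Proposition 3, at most $1+12\Lambda L/\eta^2$ master problems are feasible. We may take $T=2+12\Lambda L/\eta^2$. □

**Remark 1.** Proposition 3 uses only the single inequality (12) from the new scenario. The same bound therefore holds for the constraint generation variant that adds only this inequality.

**Corollary 1.** *If $\mathrm{OPT}(\mathcal U)<\infty$, there is a set $\mathcal S\subseteq\mathcal U$ of $O(T)$ scenarios with*

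$$
\mathrm{OPT}(\mathcal S)\ge\frac{\mathrm{OPT}((1-\varepsilon)\mathcal U)}{1+\varepsilon}.
$$

*If the network is uncapacitated, there is such a set with $\mathrm{OPT}(\mathcal S)\ge\mathrm{OPT}(\mathcal U)/(1+\varepsilon)$.*

*Proof.* We may assume that the displayed right-hand side is positive. Run Algorithm 1 with this value as its target and with accuracy $\varepsilon/2$. A returned plan would cost less than $\mathrm{OPT}((1-\varepsilon)\mathcal U)$ on the set $(1-\varepsilon)\mathcal U$, which is impossible. So the algorithm returns $\mathcal S$. In an uncapacitated network, $\Pi$ is positively homogeneous in $(\mathbf x,\mathbf d)$, and hence $\mathrm{OPT}((1-\varepsilon)\mathcal U)=(1-\varepsilon)\mathrm{OPT}(\mathcal U)$. Rescaling $\varepsilon$ gives the second statement. □

**Corollary 2.** *In an uncapacitated network, $O(\log(2+\varepsilon^{-1}\log\rho^{-1}))$ runs of Algorithm 1, each with accuracy $\Theta(\varepsilon)$, give a plan that serves every $\mathbf d\in\mathcal U$ in full and has worst-case total cost at most $(1+\varepsilon)\mathrm{OPT}(\mathcal U)$.*

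*Proof.* Let $W=\mathrm{OPT}(\{\mathbf h\})$, which is computed by shortest paths. The corresponding plan serves all of $\mathcal U$, and $\rho W\le\mathrm{OPT}(\mathcal U)\le W$. Bisect over the targets $\rho W(1+\varepsilon)^k$ until a certified lower bound and a target with a plan are adjacent. By homogeneity, a plan returned by Algorithm 1 serves all demands in full once it is divided by $1-\varepsilon$. The resulting ratio is at most $(1+\varepsilon)^2/(1-\varepsilon)$, and we rescale $\varepsilon$. □

## 4. Applications and Lower Bounds

In this section, we apply the results and test their limits. The lower bounds concern $\mathrm{OPT}(\mathcal S)$ for arbitrary finite $\mathcal S\subseteq\mathcal U$, so they hold however the scenarios are chosen. All the lower-bound instances have $\mathbf f=\mathbf 0$.

### 4.1. Joint Inventory-Transportation Problem

Simchi-Levi et al. (2019, §4.1) study the inventory case on an uncapacitated bipartite network. Their demands are $d_j=\bar d_j+\sigma_j\zeta_j$, where

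$$
-\mathbf 1\le\boldsymbol\zeta\le\mathbf 1,\qquad\|\boldsymbol\zeta\|_1\le\beta,\qquad\mathbf 1^T\boldsymbol\zeta\le\beta'.
$$

Assume $0<\sigma_j\le\bar d_j$ and $0\le\beta'<\beta\le n$. Let $h_j=\bar d_j+\sigma_j$ and $\xi_j=\max\{(d_j-\bar d_j)/\sigma_j,-1\}$. The down-closure of the demand set satisfies Assumption 2 with

$$
\mathcal K=\Big\{\mathbf d\ge\mathbf 0:\ \sum_j\xi_j^+\le\frac{\beta+\beta'}2,\ \ \sum_j\xi_j\le\beta'\Big\},\qquad V=\frac{\beta\sigma_{\min}}2.
$$

Indeed, both inequalities follow from $\boldsymbol\xi\le\boldsymbol\zeta$. Conversely, given $\mathbf d\in\mathcal K$ with $\mathbf d\le\mathbf h$, raise the negative entries of $\boldsymbol\xi$ until their total magnitude is $(\sum_j\xi_j^+-\beta')^+$. The result is an admissible $\boldsymbol\zeta\ge\boldsymbol\xi$. The value of $V$ is valid because $\xi_j\le d_j/\sigma_j-1$.

Their experiments use $\beta\ge n/2$, $\Delta\le10$ and $\kappa\le10$. Then $\rho\ge\sigma_{\min}/(4h_{\max})$. *Whenever $h_{\max}/\sigma_{\min}$ is bounded, the number of scenarios and iterations needed for a given accuracy is therefore independent of the size of the network*, with or without transportation costs.

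The factor $1/\rho$ is unavoidable even for a cardinality budget $\Gamma\ge1$. Give each of $n$ customers unit peak demand, zero nominal demand, and a private warehouse of unit cost. Then $\mathrm{OPT}(\mathcal U)=n$, whereas $\mathrm{OPT}(\mathcal S)\le\Gamma|\mathcal S|$. Under Assumption 2, the logarithm is needed as well.

**Proposition 4.** *For every even $k\ge2$ and integer $1\le C\le2^k$, there is an uncapacitated bipartite inventory instance with $\rho=1/(40C)$, $\kappa=4/3$ and $L=\Theta(k)$ in which*

$$
|\mathcal S|\le Ck/400\quad\text{implies}\quad\mathrm{OPT}(\mathcal S)\le\tfrac{37}{40}\,\mathrm{OPT}(\mathcal U).
$$

*Hence $\Omega(L/\rho)$ scenarios can be necessary for fixed small $\varepsilon$.*

*Proof.* Let $N=2^k$, and take $C$ disjoint copies of the following network. The customers are the points of $\{0,1\}^k$, with unit peaks. Each subcube with exactly $k/2$ fixed coordinates has a warehouse of cost $1$ that serves its points. A hub of cost $4/3$ serves the whole copy. Thus $\Delta=\binom{k}{k/2}+1$.

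Let $V=N/40$. Let $\mathcal K$ be the down-closure of the convex hull of $\{\mathbf d\ge\mathbf 0:|\mathbf d|\le V\}$ and the indicator vectors of the half-cubes. Here a half-cube is obtained by fixing one coordinate in one copy.

Each subcube meets three quarters of the half-cubes of its copy, and each half-cube has demand $N/2$. By averaging, the total subcube stock $X$ and the hub stock $X'$ of a copy satisfy $\frac34X+X'\ge N/2$. Hence $\mathrm{OPT}(\mathcal U)\ge2CN/3$.

Bound each scenario of $\mathcal S$ from above by a combination of half-cubes, with nonnegative weights summing to at most $1$, plus a nonnegative vector of total at most $V$. Call a coordinate of a copy *heavy* if its two half-cubes have total weight at least $1/100$ in some scenario. There are at most $100|\mathcal S|\le Ck/4$ heavy coordinates. So at least half of the copies have at most $k/2$ of them.

In such a copy, choose a set $\mathcal Y$ of $k/2$ coordinates containing the heavy ones. The subcubes with free coordinates $\mathcal Y$ partition the copy. Stock each of them with half its size.

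Fix a scenario. On a uniformly random one of these subcubes, the half-cubes contribute an average demand of at most $(1+Z)/2$ per customer. Here $Z=\sum_{t\notin\mathcal Y}\pm\mu_t$ has independent signs, and $\mu_t$ is the difference of the two weights of coordinate $t$. Since $\sum_{t\notin\mathcal Y}\mu_t^2\le1/100$, we have $\mathbb E Z^+\le1/20$. A hub stock of $N/40+V=N/20$ therefore covers all remaining demand. The copy costs $N/2+N/15=17N/30$.

Each other copy can be served by a hub stock of $N/2$, at cost $2N/3$. The total is at most $37CN/60$. □

The next proposition shows that we cannot take $\varepsilon=0$. It also shows that $\rho$ cannot be replaced by $\Gamma/n$ when both the peaks and the holding costs vary widely.

**Proposition 5.** *For arbitrarily large $n$, there are uncapacitated bipartite inventory instances with zero nominal demands and a cardinality budget $\Gamma$ of each of the following kinds.*

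1. *Costs and peaks equal $1$, $\Delta=2$ and $n=2\Gamma+1$, yet $\mathrm{OPT}(\mathcal S)=\mathrm{OPT}(\mathcal U)$ requires $|\mathcal S|\ge n$.*
2. *We have $n/\Gamma=O(\sqrt n)$, yet $|\mathcal S|\le n/16$ implies $\mathrm{OPT}(\mathcal S)\le\frac56\mathrm{OPT}(\mathcal U)$.*

*Proof.* (1) Let warehouses $j$ and $j+1$ serve customer $j$, with indices modulo $n$. By Hall's condition, a plan serves $\mathbf d$ exactly when every customer set $\mathcal J$ has at least $|\mathbf d_{\mathcal J}|$ units at adjacent warehouses.

The plan $x_a=\Gamma/(\Gamma+1)$ is feasible. A condition with $\mathcal J\ne\emptyset$ is tight exactly when $\mathcal J$ is one of the $n$ cyclic intervals of length $\Gamma$ and $\mathbf d$ is its indicator. Summing these $n$ conditions shows that the plan is optimal.

Their matrix is a circulant with $\Gamma+1$ consecutive ones in each row, which is nonsingular because $\gcd(\Gamma+1,n)=1$. If $\mathcal S$ omits one of these indicators, we can slightly decrease the corresponding row value while fixing the others. The plan remains feasible for $\mathcal S$, and its cost decreases.

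(2) Take the $k^2$ points and $k^2$ nonvertical lines of the affine plane of prime order $k$, and let $\Gamma=k+1$. Each point is a customer of peak $1$, served only by its own warehouse of cost $1$. Each line is a customer of peak $k/2$, served by the warehouses of its $k$ points and by a private warehouse of cost $1/k$. Thus $n=2k^2$.

A line and its points can peak together, and they then need $3k/2$ units. Summing over the lines and dividing by $k$ gives $\mathrm{OPT}(\mathcal U)\ge3k^2/2$.

Now stock one unit at each point. Any $t\le k+1$ lines cover at least $tk-\binom t2\ge tk/2$ points, so this stock can serve the lines in any extreme scenario. The point customers take back at most $k+1$ units, which can be replaced at the private warehouses at cost at most $2$. By convexity, the same holds for every scenario. Hence $\mathrm{OPT}(\mathcal S)\le k^2+2|\mathcal S|\le5k^2/4$. □

### 4.2. Location Decisions and Assembly

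We next show that both the continuous first stage and the network flow recourse matter. Let $n\ge16$ be a power of two, and let $\mathcal U=\{\mathbf d\in[0,1]^n:|\mathbf d|\le n/2\}$, so that $\rho=1/2$. Let $\mathbf g_1,\dots,\mathbf g_{n-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix, and let $\mathcal J_i^\pm=\{j:g_{ij}=\pm1\}$. We consider two problems, and extend the notation $\mathrm{OPT}$ to them.

- *Location.* Each set $\mathcal J_i^\pm$ has a warehouse that serves it, with opening cost $n$ and unit holding cost.
- *Assembly.* There are $n-1$ components with unit holding costs. Each unit of demand in $\mathcal J_i^+$ consumes one unit of component $i$.

**Proposition 6.** *In both problems, $|\mathcal S|\le(n-1)/8$ implies $\mathrm{OPT}(\mathcal S)\le\frac{11}{12}\mathrm{OPT}(\mathcal U)$.*

*Proof.* Let $b_i=\max_{\mathbf d\in\mathcal S}|\mathbf g_i^T\mathbf d|$. The demand of $\mathcal J_i^\pm$ is at most $n/4+b_i/2$ in every scenario of $\mathcal S$. Orthogonality gives $\sum_i(\mathbf g_i^T\mathbf d)^2\le n^2/2$ for each $\mathbf d\in\mathcal U$. So the average of $b_i^2$ is at most $n^2/16$, and the average of $b_i$ is at most $n/4$.

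In the location problem, a robust plan opens at least three warehouses, or it opens a complementary pair with $n/2$ units each. Its cost is at least $3n$. For $\mathcal S$, a complementary pair with $b_i\le n/4$ costs at most $2n+3n/4$.

In the assembly problem, a robust plan needs $n/2$ units of every component. For $\mathcal S$, an average of $3n/8$ units suffices. □

### 4.3. Arc Capacity Decisions

In the capacity case, Theorem 2 depends polynomially on $\Delta$. We show that some polynomial dependence is necessary. The construction borrows the idea of many nearly orthogonal directions from the Ruzsa–Szemerédi graphs of Fischer et al. (2002); see also Goel et al. (2012).

**Proposition 7.** *For arbitrarily large $n$, there are feasible instances of the capacity case, with some fixed capacities, unit peaks, $\kappa=1$ and budget $\Gamma=n/2$, in which $\mathrm{OPT}(\mathcal S)\ge\frac12\mathrm{OPT}(0.9\,\mathcal U)$ requires both $|\mathcal S|\ge\Delta^{\Omega(1)}$ and $|\mathcal S|\ge n^{\Omega(1/\log\log n)}$.*

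*Proof.* Let $k$ be a large perfect square. Divide $[-1,1]^k$ into $N=k^{k/2}$ equal cubes, each of diameter $2$, and let $\mathcal P$ be the set of their centers.

The uniform measure on the cube is the image of the standard Gaussian measure under a $1$-Lipschitz map. By Gaussian concentration (see Ledoux 2001), there is an absolute constant $\ell_0$ such that every measurable set of measure at least $0.1$ has a Euclidean $\ell_0$-neighborhood of measure at least $0.9$. Put $\ell=\ell_0+2$. It follows that at least $0.9N$ centers lie within distance $\ell$ of any set of at least $0.1N$ centers.

At each center, place a warehouse with fixed throughput $1$, a *private* customer served only by that warehouse, and a *flexible* customer. A first-stage arc joins each warehouse to each flexible customer within distance $\ell$. A hub with fixed throughput $0.1N$ serves all flexible customers by uncapacitated arcs. Inventories and first-stage arcs have unit cost. There are $n=2N$ customers, and $\mathcal U=\{\mathbf d\in[0,1]^n:|\mathbf d|\le N\}$. A ball of radius $\ell+1$ has volume $(O(1)/\sqrt k)^k$, so $\Delta=\exp(O(k))$.

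*Upper bound on $\mathrm{OPT}(\mathcal S)$.* In an extreme scenario, serve the private customers first. If $t$ flexible customers are active, at least $t$ warehouses remain free. Every set of at least $0.1N$ flexible customers is adjacent to at least $t-0.1N$ of these warehouses. By Hall's theorem with deficiency, all but $0.1N$ flexible customers can be matched, and the hub serves the rest. By convexity, every scenario can be served with at most $N$ units of capacity on the arcs from warehouses to flexible customers. Hence $\mathrm{OPT}(\mathcal S)\le1.1N+N|\mathcal S|\le3N|\mathcal S|$.

*Lower bound on $\mathrm{OPT}(0.9\,\mathcal U)$.* For $\boldsymbol\omega\in\{-1,1\}^k$, let $\mathcal B_{\boldsymbol\omega}=\{\mathbf v\in\mathcal P:\boldsymbol\omega^T\mathbf v\ge\sqrt k/4\}$. By symmetry, its density does not depend on $\boldsymbol\omega$. By the central limit theorem, this density tends to the probability that a standard normal variable exceeds $\sqrt3/4$, which is greater than $0.3$.

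Activate the flexible customers in $-\mathcal B_{\boldsymbol\omega}$ and the private customers outside $\mathcal B_{\boldsymbol\omega}$, each with demand $0.9$. This scenario lies in $0.9\,\mathcal U$ and has total demand $0.9N$. The hub and the warehouses outside $\mathcal B_{\boldsymbol\omega}$ supply at most $0.8N$. So the arcs from $\mathcal B_{\boldsymbol\omega}$ to $-\mathcal B_{\boldsymbol\omega}$ need total capacity at least $0.1N$.

An arc from $\mathbf v$ to $\mathbf v'$ is of this kind only if $\boldsymbol\omega^T(\mathbf v-\mathbf v')\ge\sqrt k/2$. For uniformly random $\boldsymbol\omega$, Hoeffding's inequality bounds the probability of this event by $\exp(-k/(8\ell^2))$. Averaging over $\boldsymbol\omega$ gives

$$
\mathrm{OPT}(0.9\,\mathcal U)\ge0.1N\exp\big(k/(8\ell^2)\big).
$$

Thus $|\mathcal S|\ge\exp(\Omega(k))$ is required. Since $\Delta=\exp(O(k))$ and $k=\Theta(\log n/\log\log n)$, both claims follow. □

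## 5. Conclusion

In this paper, we study how many scenarios a two-stage robust network flow problem needs. For continuous inventory decisions in uncapacitated networks and fixed small $\varepsilon$, the worst-case answer is of order $L/\rho$. It depends at most logarithmically on the number of warehouses, and not at all when $\Delta$, $\kappa$ and $1/\rho$ are bounded. Two facts lie behind the bound. A large budget lets all the expensive customers peak in one scenario, and network potentials can be cut into slices of bounded height. As a result, one reserve removes the small shortfalls of all scenarios together.

Our iteration bound concerns a regularized algorithm with large constants, and each iteration still solves an NP-hard problem. We do not prove such a bound for unmodified C&CG. It remains open to determine the best dependence on $\varepsilon$, and whether $n^{o(1)}$ scenarios suffice for arc capacity decisions when $\rho$ and $\varepsilon$ are fixed.
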